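\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\msf}[1]{\mbox{{\sf #1}}}
\newcommand{\amal}{\msf{amal}}

\title{{\bf Amalgamation by Counting Votes}\\
A short proof of the reconstruction theorem for filter equivariant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Why does \emph{amalgamation} return the right list? Lewis et al.\ showed that, on an input with at least three distinct values, the output of a \msf{filter}-equivariant function can be rebuilt from its outputs on the sublists that keep two values. Their algorithm chooses each entry by a vote. We prove their theorem with one short induction, based on one observation: the correct entry wins the vote of every pair it belongs to, while each rival loses the pair that the two share. The proof uses only the definitions, and needs only two distinct values in the input. That the output is \emph{determined} by these data also follows from a classical lemma on words, for which we give a direct counting proof that locates every entry.
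\end{abstract}

\section{Introduction}

We would like to understand, with as little machinery as possible, why a symmetry lets us extrapolate a list function. Suppose that an unknown function $f$ commutes with every \msf{filter}, and that
\[
f\ [1,2,1]=[1,2,1],\qquad f\ [1,1,3]=[3,1,1],\qquad f\ [2,3]=[3,2].
\]
Then $f\ [1,2,1,3]$ has to be $[3,1,2,1]$. This is an instance of the main theorem of Lewis, Ghani, Dudzik, Perivolaropoulos, Pascanu and Veli\v{c}kovi\'{c} \cite[Theorem 5.3]{LGD}: for such an $f$, and a list $xs$ with at least three distinct values, their algorithm \amal\ recovers $f\ xs$ from the outputs of $f$ on the sublists of $xs$ that keep two values.

Their proof starts from lists with a single value \emph{removed}. It defines a class of amalgamable collections, proves an inversion lemma, treats separately the functions that discard values, recurses down to pairs, and finally shows how to merge two nested calls of \amal\ into one.

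Part of the theorem is much older. A word is determined by its projections onto pairs of letters \cite[Lemma 6.2.19]{Lot}; see \cite[Lemma 10]{Viv} for a recent short proof. This is a special case of the projection lemma of trace theory \cite{CP}. Fleischmann et al.\ \cite[Section 4]{FLM} make it constructive, in linear time, by marking the occurrences of each letter and topologically sorting a graph. These results show that only one output fits the data, but to obtain the theorem from them one must still show that the vote in \amal\ finds it.

Our contribution is a proof in which checking the vote is the \emph{only} step. We work directly with pairs, and keep the set of candidate values fixed even when some of them do not occur in the output. One induction (Lemma \ref{lem:vote}) then replaces all the stages above, and the classical uniqueness lemma comes out as a consequence. The algorithm is due to Lewis et al. The idea of peeling off a first letter, which heads every projection containing it, is also not ours: it appears in their Lemma 5.1, and earlier in trace theory (see, for example, \cite[Section 4]{Mik}).

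The complete proof consists of Lemma \ref{lem:vote} and two equations in Theorem \ref{thm:main}. It does not depend on any cited result, or on anything that comes after it.

\section{Equivariance to \msf{filter}}

We write $[X]$ for the finite lists with entries in $X$, and $h::t$ for the list with head $h$ and tail $t$. In that case we say that $h$ \emph{heads} the list. For a set $S$, put
\[
w|_S=\msf{filter}\ (\in S)\ w,
\]
so that, for example, $[1,2,1,3]|_{\{1,3\}}=[1,1,3]$.

\begin{definition}
A function $f:[a]\to[a]$ is \msf{filter}-\textbf{equivariant} (FE) if, for every list $xs:[a]$ and every set $S$ of values,
\begin{equation}\label{eq:fe}
f\ (xs|_S)=(f\ xs)|_S.
\end{equation}
A polymorphic FE function is \textbf{natural} (NFE) if it also commutes with $\msf{map}\ \psi$ for every $\psi:a\to b$.
\end{definition}

A \emph{pair} is a set with exactly two elements. The sublists of $xs$ ``with two unique elements'' in \cite{LGD} are the lists $xs|_P$, where $P$ is a pair of values occurring in $xs$.

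\section{Amalgamation}

Let us first run the algorithm on our opening example. In each round, every nonempty list votes for its head. We output the winner, and remove it from the front of the lists that voted for it:
\[
\begin{array}{lll|c}
\{1,2\} & \{1,3\} & \{2,3\} & \text{winner}\\ \hline
{[1,2,1]} & [3,1,1] & [3,2] & 3\\
{[1,2,1]} & [1,1] & [2] & 1\\
{[2,1]} & [1] & [2] & 2\\
{[1]} & [1] & [\,] & 1
\end{array}
\]
The following definition is the pseudocode of \cite[Section 5.3]{LGD}, written as a recursion.

\begin{definition}\label{def:amal}
Let $\chi$ be a finite collection of lists. If they are all empty, then $\amal\ \chi=[\,]$. Otherwise,
\[
\amal\ \chi=x_0::\amal\ (\delta\chi),
\]
where the \textbf{winner} $x_0$ is a value heading the largest number of lists in $\chi$, and $\delta\chi$ is obtained by replacing each list headed by $x_0$ with its tail.
\end{definition}
Ties may be broken in any way, since we will never meet one.

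\subsection{Amalgamating filtered lists}

Fix a finite set $X$ with $n\geq2$ elements. For $w:[X]$, let $\pi\,w$ be the collection of the lists $w|_P$, one for each pair $P\subseteq X$. We do \emph{not} require every element of $X$ to occur in $w$.

\begin{lemma}\label{lem:vote}
For every $w:[X]$, we have $\amal\ (\pi\,w)=w$.
\end{lemma}
{\bf Proof:} We use induction on $w$. If $w=[\,]$, all lists in $\pi\,w$ are empty and the claim holds. If $w=h::t$, then
\begin{equation}\label{eq:cons}
w|_P=\begin{cases}h::(t|_P) & h\in P,\\ t|_P & h\notin P.\end{cases}
\end{equation}
A value can only receive votes from the $n-1$ pairs that contain it. The value $h$ receives all $n-1$, while any other value $x$ loses the vote of $\{h,x\}$. So $h$ is the sole winner, and \eqref{eq:cons} gives $\delta(\pi\,w)=\pi\,t$. Hence $\amal\ (\pi\,w)=h::\amal\ (\pi\,t)=h::t$. \hfill$\Box$

\subsection{Amalgamating FEs}

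Equivariance says that the examples we are given form exactly such a collection.

\begin{theorem}\label{thm:main}
Let $f:[a]\to[a]$ be \msf{filter}-equivariant, and let $xs:[a]$ be a list whose set of values $X$ has at least two elements. Let $\chi$ be the collection of the lists $f\ (xs|_P)$, one for each pair $P\subseteq X$. Then
\[
\amal\ \chi=f\ xs.
\]
\end{theorem}
{\bf Proof:} By \eqref{eq:fe}, $f\ xs=f\ (xs|_X)=(f\ xs)|_X$, so $f\ xs:[X]$. Again by \eqref{eq:fe}, $\chi=\pi\,(f\ xs)$. Apply Lemma \ref{lem:vote} to $w=f\ xs$. \hfill$\Box$

\medskip
This proves the theorem of Lewis et al. The input may have repeated entries, $f$ may duplicate or discard values, and \amal\ is never told which pair a list came from.

\subsection{Other presentations of amalgamation}

The statement in \cite{LGD} admits two further readings. Both follow from the argument we have just given.

\paragraph{The collection as a set.} Suppose that repeated lists in $\chi$ are dropped before \amal\ is run. Let $Y$ be the set of values of $w=f\ xs$, so that $w|_P$ has set of values $P\cap Y$. If $Y=X$ there are no repeats, and if $Y=\emptyset$ then \amal\ correctly returns $[\,]$. Otherwise, choose $z\in X\setminus Y$. The nonempty lists that remain are the $w|_P$ for pairs $P\subseteq Y\cup\{z\}$, each appearing once. Empty lists do not vote, so Lemma \ref{lem:vote}, with $Y\cup\{z\}$ in place of $X$, shows that \amal\ still returns $w$.

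\paragraph{Removing one value at a time.} The proof of Lemma \ref{lem:vote} uses two properties of the pairs: every value lies in the same positive number of them, and any two values lie together in one of them. It therefore applies to any finite family of subsets of $X$ with these properties. Examples are the sets $X\setminus\{x\}$ when $n\geq3$, and the sets $X\setminus\{x,y\}$ with $x\neq y$ when $n\geq4$. These are the families in Lemmas 5.1, 5.2 and 5.4 of \cite{LGD}.

For those families, Lewis et al.\ select the value that heads \emph{every} list whose index set contains it. Our proof shows that $h$ is the only such value, so this rule agrees with the vote. In particular, for each $T\subseteq X$ with at least three elements, it computes $f\ (xs|_T)=(f\ xs)|_T$ from the lists $f\ (xs|_{T\setminus\{x\}})$, $x\in T$. Working upwards from pairs to $T=X$ gives their nested reconstruction.

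\subsection{Amalgamating NFEs}

We also recover the consequence that Lewis et al.\ draw for natural functions, by their argument.

\begin{corollary}
An NFE $f$ is determined by any one output $f\ [p,q]$ with $p\neq q$.
\end{corollary}
{\bf Proof:} For natural numbers $i<j$, choose $\psi$ with $\psi\,p=i$ and $\psi\,q=j$. Then $f\ [i,j]=\msf{map}\ \psi\ (f\ [p,q])$. Theorem \ref{thm:main} now determines $f\ [1,\dots,m]$ for $m\geq2$, while \eqref{eq:fe} gives $f\ [1]=(f\ [1,2])|_{\{1\}}$ and $f\ [\,]=(f\ [\,])|_\emptyset=[\,]$. Every list of length $m\geq1$ is the image of $[1,\dots,m]$ under some \msf{map}, which commutes with $f$. \hfill$\Box$

\subsection{Reconstruction without recursion}

Suppose that we only want to know that $\pi\,w$ determines $w$, by whatever method. This is the classical lemma from the introduction. The familiar argument takes two different words with the same projections, cancels their common prefix, checks that neither remainder is empty, and projects onto their two first letters. We can instead write down where each entry goes. The idea is that of sorting by comparison counting \cite[Section 5.2]{Knu}, and this use of it may well be folklore.

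Let $c_l(x,j)$ be the number of entries other than $x$ that precede the $j$th $x$ in the list $l$, or $0$ if $l$ has no $j$th $x$. Positions are counted from $1$.

\begin{lemma}\label{lem:pos}
Let $X$ be finite with at least two elements, and let $w:[X]$. The $j$th $x$ in $w$, if there is one, is at position
\[
j+\sum_{l\in\pi\,w}c_l(x,j).
\]
\end{lemma}
{\bf Proof:} It is preceded by $j-1$ copies of $x$, and the sum counts precisely the earlier entries $y\neq x$, each once, in the list $w|_{\{x,y\}}$. \hfill$\Box$

\medskip
Since $w$ has a $j$th $x$ exactly when some list in $\pi\,w$ does, this recovers all of $w$. Taking $w=f\ xs$ gives a closed form for the output in Theorem \ref{thm:main}. In our example, the second $1$ is preceded by one other value in $[1,2,1]$ and by one in $[3,1,1]$, so it lands at position $2+1+1=4$.

\section{Conclusions and Further Work}

We have seen that amalgamation rests on a fact about a single list: its head wins every pair it takes part in. The role of \msf{filter} equivariance is only to turn outputs on filtered inputs into filtered copies of the output.

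The count also shows how narrow the victory can be. If at least two values occur in $w$, the second distinct value to appear receives $n-2$ votes, against $n-1$ for the head. One wrong example can therefore change the winner. When the examples come from a learned model that is only approximately equivariant, it would be interesting to know whether sorting by the positions in Lemma \ref{lem:pos} tolerates errors better than voting does.

\end{document}
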